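# Latent Functional Graphical Models: Treewidth Limits What Representation Learning Can Decompose

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline optimization becomes easier when the objective splits over the cliques of a sparse graph, its functional graphical model (FGM). The graph depends on the coordinates, so recent methods fix a chain of small cliques and train an autoencoder to conform to it. We ask which graphs can be imposed in this way. We construct a smooth objective of $d$ variables for which every continuous autoencoder with an accurate, non-exploitable surrogate needs treewidth at least $d-2$. The original coordinates already achieve $d-1$. The bound holds for any number of latent variables and any error below one sixth of the objective's range. For chains it is exact: arbitrarily many cliques of size $k$ can host all objectives of $k$ variables, but not all objectives of $k+1$. Conversely, every graph with a grid minor of side $12d+9$ can host all objectives of $d$ variables. Hence a family of graphs is universal if and only if its treewidth is unbounded. Nearly the same lower bound holds almost surely for Gaussian process objectives on large domains.

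## 1 INTRODUCTION

Suppose that we want to design a better protein or material from a fixed set of measurements. If the objective is a sum of terms with few variables each, good parts of different designs can be *stitched* into a new design. Kuba et al. (2024a) formalized this structure as a functional graphical model (FGM).

Raw coordinates rarely have such structure, so their algorithm looks for it in the latent space of an autoencoder. Later methods prescribe the latent graph, a chain of small cliques, and rely on an expressive network to conform to it (Kuba et al., 2024b, 2026). This raises a basic question: *Which graphs can be imposed on an arbitrary objective by changing its representation?*

One might expect every large enough graph to work. Latent variables are cheap, each can store arbitrarily many bits, and Kolmogorov (1957) showed that every continuous function is built from univariate functions and sums. However, an optimizer also visits stitched codes that represent no training design. Whenever the surrogate rates such a code highly, it must decode to a good design. We show that this requirement is a strong topological constraint, governed by the treewidth of the graph.

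We make three contributions. First, we construct an objective whose treewidth no autoencoder can lower by more than one, and for which a chain of cliques offers no saving at all. Second, we show that all graphs of large treewidth are universal, even those without triangles. Lastly, we show that the obstruction also occurs in random objectives.

## 2 RELATED WORK

**Latent FGMs.** The closest result is due to Kuba et al. (2024b). They exhibit one function whose FGM is complete in one Gaussian parameterization and empty in another. Ba et al. (2024) study sparsification by orthogonal changes of basis. We know of no earlier lower bound that covers all nonlinear representations of all dimensions.

**Topology of Autoencoders.** The topology of a data manifold can prevent continuous autoencoding through a given latent space (de Haan and Falorsi, 2018; Batson et al., 2021; Kvalheim and Sontag, 2023). These obstructions disappear in a Euclidean latent space of large dimension. Ours holds in every latent dimension, and our design space is a cube.

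**Treewidth in Optimization.** Under complexity assumptions, inference and polynomial optimization are intractable on graph families of unbounded treewidth (Chandrasekaran et al., 2008; Faenza et al., 2018). We borrow their method of moving an instance onto a graph through a minor. Auxiliary states and partial sums are known to lower the treewidth of structured problems, and width bounds are known for those particular liftings (Balada Gaggioli et al., 2026; *Restoring sparsity*, 2026). Our lower bound is unconditional and allows arbitrary continuous liftings.

**Maps to Hyperbolic Manifolds.** Our proof builds on two ideas. Kotschick and Löh (2009) use commuting subgroups to exclude maps of nonzero degree from direct products. Gromov (1982) shows that covers of low multiplicity by sets with amenable fundamental groups force simplicial volume to vanish. We combine these ideas along a tree decomposition, with no loss depending on the size of the tree.

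## 3 PRELIMINARIES

The objective is a continuous function $f:\mathcal X\to\mathbb R$ on a cube, by default $\mathcal X=[-1,1]^d$. Following Kuba et al. (2024a), a finite graph $G=(V,E)$ is an *FGM* of $F:\mathbb R^V\to\mathbb R$ if, for all distinct non-adjacent $i,j$, the function $F$ is the sum of a function not involving $z_i$ and one not involving $z_j$. For continuous $F$, this is equivalent to a decomposition over cliques with continuous terms (Fact 1),
$$F(z)=\sum_C F_C(z_C).\tag{1}$$

A *tree decomposition* of $G$ assigns a bag $B_t\subseteq V$ to each node $t$ of a finite tree $T$. Every edge of $G$ must lie in a bag, and the bags containing any one variable must form a nonempty subtree. The *treewidth* $\operatorname{tw}(G)$ is the least possible value of $\max_t|B_t|-1$. It is the standard measure of the cost of maximizing (1) by dynamic programming.

A variable is *private* if it occurs in only one bag. A *chain of $k$-cliques* is a union of a sequence of cliques of size $k$, in which only consecutive cliques meet and each clique has a private variable. The chain of triangles of Kuba et al. (2024a) is an example. So are the graphs of Kuba et al. (2024b, 2026) whenever consecutive cliques share fewer than $k/2$ variables.

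**Notation.** We write $B_t^-$ for $B_t$ with one private variable deleted, if it has any, and for $B_t$ otherwise. The set of neighbors of $A\subseteq V$ outside $A$ is $\operatorname{nb}(A)$. The vector $z[A\leftarrow z']$ equals $z'$ on $A$ and $z$ elsewhere. Closed manifolds are smooth, connected and oriented unless stated otherwise. The trivial group counts as cyclic.

## 4 LATENT FGMs

We first define what it means to impose a graph on an objective. All proofs are in Appendix B.

### 4.1 Latent Models

**Definition 1 (Latent Model).** An *$(\varepsilon,\rho)$-model* of $f$ on $G$ consists of a continuous encoder $e:\mathcal X\to\mathbb R^V$, a continuous decoder $\psi:\mathbb R^V\to\mathcal X$, and a continuous surrogate $F$ with FGM $G$, such that for all $x\in\mathcal X$ and $z\in\mathbb R^V$,
$$\underbrace{\|\psi(e(x))-x\|\le\rho}_{\text{reconstruction}},\qquad \underbrace{F(e(x))\ge f(x)-\varepsilon}_{\text{fit}},\qquad \underbrace{F(z)\le f(\psi(z))+\varepsilon}_{\text{soundness}}.$$

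Soundness says that an optimizer cannot exploit the surrogate. Together with fit, it implies that every maximizer of $F$ decodes to a design of regret at most $2\varepsilon$. If $\psi\circ e$ is the identity and $G$ is an FGM of $f\circ\psi$, then $F=f\circ\psi$ gives a $(0,0)$-model.

**Definition 2 (Capacity).** The *capacity* $\operatorname{cap}(G)$ is the largest $d$ such that every continuous objective on $[-1,1]^d$ has an $(\varepsilon,\rho)$-model on $G$ for all $\varepsilon,\rho>0$.

A graph containing a $k$-clique has capacity at least $k$, since the encoder can copy the design into that clique.

### 4.2 Models Without Extra Variables

When the latent dimension is $d$, as for an invertible preprocessing map, it may be impossible to remove even one edge.

**Proposition 1.** *Let $d\ge2$ and $f(x)=1-(1-\|x\|^2)^2$. If $f$ has an $(\varepsilon,\rho)$-model on a graph $G$ with $d$ vertices, where $\varepsilon<1/4$ and $\rho<1$, then $G$ is complete.*

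This objective depends only on $\sum_i x_i^2$, which extra variables could accumulate one term at a time. A lower bound that survives extra variables needs a different example.

## 5 TREEWIDTH GOVERNS WHAT A LATENT FGM CAN EXPRESS

From now on the number of latent variables is unrestricted.

### 5.1 Lower Bound

**Theorem 1 (An Objective That Cannot Be Decomposed).** *For every $d\ge3$ there are a smooth $f:[-1,1]^d\to[0,1]$ and a number $\rho>0$ such that, whenever $f$ has an $(\varepsilon,\rho)$-model on a graph $G$:*

1. *if $\varepsilon<1/6$, then $\operatorname{tw}(G)\ge d-2$;*
2. *if $\varepsilon<1/6$ and $G$ is a chain of $k$-cliques, then $k\ge d$;*
3. *if $\varepsilon<1/2$, then $\operatorname{tw}(G)\ge d-5$.*

**Sharpness.** The identity encoder uses one clique of size $d$, which has treewidth $d-1$. Thus part 1 is within one of optimal, and part 2 is optimal. The threshold in part 3 is also optimal, because the constant surrogate $F=1/2$ has error $1/2$ and needs no edges.

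**Stability.** If $\|f'-f\|_\infty\le\eta$, then an $(\varepsilon,\rho)$-model of $f'$ is an $(\varepsilon+\eta,\rho)$-model of $f$. The conclusions therefore hold, with slightly smaller thresholds, on an open set of objectives. This set contains polynomials and functions with a unique maximizer.

### 5.2 Universal Graphs

The converse shows that small cliques are not themselves an obstacle.

**Theorem 2 (Grids Are Universal).** *Suppose that the $(12d+9)\times(12d+9)$ grid is a minor of $G$. Then every continuous $f:[-1,1]^d\to\mathbb R$ has an $(\varepsilon,0)$-model on $G$ for every $\varepsilon>0$. The encoder and decoder can be chosen independently of $f$ and $\varepsilon$.*

Theorems 1 and 2, with the grid minor theorems (Fact 2), immediately give the following answer to our question.

**Corollary 1 (Capacity).** *For graphs of treewidth $w\ge2$,*
$$\Omega\big(w^{1/9}/\operatorname{polylog}w\big)\le\operatorname{cap}(G)\le w+2,$$
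*and $\operatorname{cap}(G)=\Theta(w)$ for planar graphs. A chain of $k$-cliques, $k\ge2$, has capacity exactly $k$, whatever its length. A family of graphs carries arbitrarily accurate models of all continuous objectives in all dimensions if and only if its treewidth is unbounded.*

For example, there is a smooth objective of four variables that no chain of triangles can model with error below $1/6$.

### 5.3 The Obstruction

Theorem 1 rests on the following statement about near-optimal codes.

**Lemma 1 (Stitching Obstruction).** *Let $K$ and $N$ be closed $n$-manifolds, $n\ge2$, with $N$ hyperbolic. Let $F$ be continuous with FGM $G$, and let $e:K\to\mathbb R^V$ be continuous. Suppose that $F\le M$ everywhere and $F\circ e\ge M-\gamma$, where $\gamma\ge0$. Let $\Omega\supseteq\{F\ge M-3\gamma\}$ be open, and let $H:\Omega\to N$ be continuous with $\deg(H\circ e)\ne0$. Then every tree decomposition of $G$ has a node $t$ with $|B_t^-|\ge n$.*

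**Idea of the proof.** Once a bag is fixed, the branches of the tree around it can be varied independently. Loops in different branches therefore commute. Of two commuting subgroups of $\pi_1N$, one is cyclic, so at most one branch can carry a non-cyclic group. Following such branches leads to a bag whose fiber carries only a cyclic group. If all bags are small, this forces $H\circ e$ to cover zero volume. No step stitches more than three codes, so errors do not accumulate along the tree.

**The lemma is tight for $n=3$.** Let $\nu_1,\dots,\nu_{12}$ be the cyclic permutations of $(0,\pm1,\pm\frac{1+\sqrt5}2)$, the face normals of a regular dodecahedron. For $(s,y)\in\mathbb R^3\times\mathbb R^{12}$, set
$$F(s,y)=-\sum_{j=1}^{12}\big(y_j^2+\langle\nu_j,s\rangle-1\big)^2.$$
The maximizers form $2^{12}$ dodecahedra glued by reflections in their faces. The right-angled hyperbolic dodecahedron makes this set a closed hyperbolic 3-manifold, and the lemma applies with $M=\gamma=0$ and $H$ a tubular retraction. Each $\nu_j$ has a zero entry, so bags of size three suffice.

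### 5.4 Assumptions on Latent Models

Soundness and both continuity assumptions are needed. Dropping any one of them makes the edgeless graph universal.

- Without soundness, take $e(x)=(x,f(x))$ and let $F$ read the last coordinate.
- Without continuity of the decoder, use the same encoder, cap $F$ at $\max f$, and decode every code outside $e(\mathcal X)$ to a maximizer.
- Without continuity of the encoder, let $\psi$ be a space-filling curve and take $F=f\circ\psi$.

It is enough to assume soundness on a box containing $e(\mathcal X)$, since clipping codes to a box preserves the FGM.

Our errors are uniform, and Theorem 1 does not exclude models that are accurate on only most of a data distribution. Theorem 2 concerns representation alone. Its codes lie on a thin set, so it gives no guarantee of clique-wise data coverage.

### 5.5 Relation with Pessimism

Definition 1 lets the surrogate be arbitrarily pessimistic away from encoded designs, so conservative penalties cannot avoid Theorem 1. Consider an autoencoder for its objective with reconstruction error at most $\rho$ and $F\circ e\ge f$. Let $\beta\ge0$ bound the overestimation $F-f\circ\psi$. Then $F-\beta/2$ gives a $(\beta/2,\rho)$-model. Treewidth at most $d-3$ therefore forces $\beta\ge1/3$. Treewidth at most $d-6$ forces $\beta\ge1$, the entire range of $f$.

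## 6 RANDOM OBJECTIVES

The objective in Theorem 1 is specially constructed. The proof of part 3, however, uses only one component of one superlevel set, and a large random landscape contains such a component.

**Theorem 3 (Gaussian Process Objectives).** *Let $d\ge3$, and let $f$ be the continuous centered Gaussian field on $\mathbb R^d$ with covariance $\exp(-\|x-x'\|^2/2)$. Fix any $\varepsilon,\rho\ge0$. Almost surely, for all sufficiently large $L$, every graph carrying an $(\varepsilon,\rho)$-model of $f|_{[-L,L]^d}$ has treewidth at least $d-5$.*

This result is qualitative, and the required $L$ may be very large.

## 7 CONCLUSION

We showed that treewidth determines, up to a polynomial, the dimension of the objectives that a prescribed latent FGM can host. Lengthening a chain does not increase this dimension, while enlarging a grid does, although its cliques have size two. When a chain-structured model is uniformly accurate on a high-dimensional task, this reflects a special property of the task.

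We leave open whether $d-2$ can be raised to $d-1$ for all graphs, and which power of treewidth bounds the capacity of non-planar graphs from below. It would also be useful to know when a graph with small cliques admits a sound model with good data coverage.

## A Auxiliary Facts

**Fact 1 (Decomposition).** A continuous $F$ has FGM $G$ if and only if it has the form (1) with continuous terms.

This is the decomposition theorem of Kuba et al. (2024a). The usual Möbius inversion removes their integrability assumption. The functions $F_C(z_C)=\sum_{A\subseteq C}(-1)^{|C\setminus A|}F(0[A\leftarrow z])$, for $C\subseteq V$, sum to $F$. If $C$ contains two non-adjacent variables, the terms of $F_C$ cancel in groups of four. The converse is immediate.

**Fact 2 (Trees and Grids).** Pairwise intersecting subtrees of a finite tree have a common node. In particular, every clique lies in a bag of every tree decomposition. For a universal constant $C$ and all $g\ge3$, treewidth at least $Cg^9\log^Cg$ forces a $g\times g$ grid minor (Chuzhoy and Tan, 2021). For planar graphs, treewidth at least $6g$ suffices (Robertson et al., 1994).

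**Fact 3 (Hyperbolic Manifolds).** Closed oriented hyperbolic manifolds $N=\Gamma\backslash\mathbb H^n$ exist for every $n\ge2$ (Borel, 1963). They have the following standard properties (Benedetti and Petronio, 1992).

(a) The centralizer of a nontrivial element of $\Gamma$ is cyclic. Hence abelian subgroups are cyclic, and of two subgroups that commute elementwise, at least one is cyclic. A cyclic subgroup fixes a point of the closed ball $\overline{\mathbb H}^n$.

(b) The signed volume $\operatorname{Vol}(\xi_0,\dots,\xi_n)$ of a geodesic simplex with vertices in $\overline{\mathbb H}^n$ is finite, alternating and $\Gamma$-invariant. Its alternating sum over the faces of any $(n+2)$-tuple is zero.

(c) (Thurston's straightening.) Let $K$ be a triangulated closed $n$-manifold and $g:K\to N$ a continuous map. Form the $\Gamma$-covering $\tilde K=\{(x,\xi)\in K\times\mathbb H^n:g(x)=\Gamma\xi\}$, and put $p_0(x,\xi)=\xi$. Then
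$$\sum_\sigma\operatorname{Vol}(p_0(\tilde\sigma))=\deg(g)\operatorname{vol}(N).$$
Here $\sigma$ ranges over the positively oriented $n$-simplices, and $\tilde\sigma$ is the vertex tuple of any lift of $\sigma$.

**Fact 4 (Suspensions).** The suspension of a connected finite complex is rationally a wedge of spheres (Félix et al., 2001, §24). Hence every homology class of positive degree has a nonzero multiple represented by a map from a sphere.

**Fact 5 (Borsuk).** If $d\ge2$ and a compact set $Y\subset\mathbb R^d$ has connected complement, then every continuous map $Y\to S^{d-1}$ is null-homotopic (Hurewicz and Wallman, 1941, Chapter VI).

**Fact 6 (Kolmogorov, 1957).** There are continuous functions $\phi_{pq}:\mathbb R\to\mathbb R$ such that every continuous $f$ on $[-1,1]^d$ equals $\sum_{q=1}^{2d+1}\theta_q\big(\sum_{p=1}^d\phi_{pq}(x_p)\big)$ for some continuous $\theta_q:\mathbb R\to\mathbb R$.

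**Fact 7 (Gaussian Fields).** The field in Theorem 3 has full support in $C(Q)$ for every cube $Q$ (see van der Vaart and van Zanten, 2009). It is ergodic under translations, because its covariance tends to zero (Adler, 1981, §6.5).

## B Omitted Proofs

### B.1 Proof of Proposition 1

Let $Y$ be the union of $e(S^{d-1})$ and the bounded components of its complement in $\mathbb R^d$. This set is compact and has connected complement. If $\psi$ had no zero on $Y$, Fact 5 would make $\psi\circ e|_{S^{d-1}}$ null-homotopic in $\mathbb R^d\setminus\{0\}$. But this map is homotopic to the inclusion, since $\rho<1$. So some $z\in Y$ has $\psi(z)=0$, and soundness gives $F(z)\le\varepsilon$.

Every ray from $z$ meets $e(S^{d-1})$, where $F\ge1-\varepsilon$. Suppose that $i$ and $j$ are non-adjacent. Choose vectors $u,u'$ along these two axes with $z+u,\,z+u'\in e(S^{d-1})$. Then
$$1+\varepsilon\ge F(z+u+u')=F(z+u)+F(z+u')-F(z)\ge2-3\varepsilon,$$
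which contradicts $\varepsilon<1/4$. ∎

### B.2 Proof of Lemma 1

Put $g=H\circ e$, and write $N=\Gamma\backslash\mathbb H^n$. We assume that $|B_t^-|\le n-1$ for all $t$ and prove that $\deg g=0$.

Call two sets of variables *separated* if they are disjoint and no edge of $G$ joins them. For an edge $a=\{s,t\}$ of $T$, let $S_a=B_s\cap B_t$, and note that $S_a\subseteq B_t^-$. The two components of $T-a$ are the *sides* of $a$. For a side $R$, let $A(R)$ be the set of variables that occur only in bags of $R$. The definition of a tree decomposition gives the following.

- **(T1)** If $R$ is a side of $a$, then $\operatorname{nb}(A(R))\subseteq S_a$. If $R,R'$ are disjoint sides of any edges, then $A(R)$ and $A(R')$ are separated.
- **(T2)** $V\setminus S_a$ is the union of the sets $A(R)$ for the two sides of $a$.
- **(T3)** $V\setminus B_t^-$ is a union of pairwise separated sets whose neighbors lie in $B_t^-$. These are the sets $A(R)$, where $R$ is the side not containing $t$ of an edge at $t$, and the singleton of the deleted private variable, if there is one.

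**Step 1: Stitching three codes.** Let $z,z'\in e(K)$ agree on $\operatorname{nb}(A)$. Every clique meeting $A$ lies in $A\cup\operatorname{nb}(A)$, so (1) gives
$$F(z[A\leftarrow z'])-F(z)=F(z')-F(z'[A\leftarrow z])\ge-\gamma.$$
If $A$ and $A'$ are separated, no clique meets both, so the effects of replacements on $A$ and on $A'$ add. For $x^0,x,x'\in K$, consider the code
$$e(x^0)[A\leftarrow e(x)][A'\leftarrow e(x')].\tag{2}$$
Suppose that $e(x)$ agrees with $e(x^0)$ on $\operatorname{nb}(A)$, and $e(x')$ agrees with $e(x^0)$ on $\operatorname{nb}(A')$. Then (2) has value at least $M-3\gamma$, so it lies in $\Omega$.

The space $K^3$ is compact, $\Omega$ is open, and there are finitely many pairs $(A,A')$. Hence there is $r>0$ such that (2) still lies in $\Omega$ when both agreements hold only up to an error smaller than $r$ in the sup norm. Decrease $r$ so that $\Omega$ also contains the sup-norm $r$-neighborhood of $e(K)$.

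**Step 2: Discretizing the fibers.** Give $\mathbb R^V$ the Freudenthal–Kuhn triangulation with vertex set $\frac r2\mathbb Z^V$. Its simplices are the coordinatewise increasing chains of vertices of a grid cube. Thus the vertices of a simplex have at most $|S|+1$ distinct projections to the coordinates $S\subseteq V$.

Triangulate $K$ so finely that $e$ maps the closed star of each vertex $v$ into the open star of some grid point $q(v)$. Then $q$ sends the vertices of each simplex of $K$ to vertices of one grid simplex. Let $\Phi_S(v)$ be the path component containing $v$ of
$$\{x\in K:\ |e(x)_i-q(v)_i|<r/2\text{ for all }i\in S\}.$$
This set contains the closed star of $v$, and it shrinks as $S$ grows. Codes of any two of its points differ by less than $r$ on $S$.

By the *group* of a map into $N$, we mean the image of the induced map on fundamental groups. Call $v$ *$S$-small* if $g|_{\Phi_S(v)}$ has cyclic group.

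**Step 3: Assigning simplices to bags.** We claim that each $n$-simplex $\sigma$ can be assigned a node $t(\sigma)$ of $T$ such that:

- **(i)** every vertex of $\sigma$ is $B^-_{t(\sigma)}$-small;
- **(ii)** if $\sigma,\sigma'$ share a vertex $v$, and $t(\sigma),t(\sigma')$ lie on opposite sides of $a$, then $v$ is $S_a$-small.

For $A$ with $\operatorname{nb}(A)\subseteq S$ and a base point $x^0\in\Phi_S(v)$, define
$$m_A:\Phi_S(v)\to N,\qquad m_A(x)=H\big(e(x^0)[A\leftarrow e(x)]\big).$$
This is well defined by Step 1 with $A'=\emptyset$, and $m_A(x^0)=g(x^0)$. Moving $x^0$ along a path changes $m_A$ by a homotopy. Whether its group is cyclic is therefore independent of $x^0$.

Let $A,A'$ be separated, with $\operatorname{nb}(A)\subseteq S$ and $\operatorname{nb}(A')\subseteq S'$, and let $x^0\in\Phi_S(v)\cap\Phi_{S'}(v')$. Applying $H$ to (2) gives a map
$$\Phi_S(v)\times\Phi_{S'}(v')\to N\tag{3}$$
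that restricts to $m_A$ and $m_{A'}$ on the two slices through $(x^0,x^0)$. So the groups of $m_A$ and $m_{A'}$ commute in $\pi_1(N,g(x^0))$. We deduce the following criterion.

> **(∗)** Suppose that $V\setminus S$ is a union of pairwise separated sets $A_j$ with $\operatorname{nb}(A_j)\subseteq S$, and that each $m_{A_j}$ has cyclic group on $\Phi_S(v)$. Then $v$ is $S$-small.

Indeed, when the two factors in (3) coincide, the restriction to the diagonal is $m_{A\cup A'}$. Its group lies in the product of the groups of $m_A$ and $m_{A'}$. If both are cyclic, this product is abelian, hence cyclic by Fact 3(a). By induction, $m_{V\setminus S}$ has cyclic group. The code defining $m_{V\setminus S}(x)$ is at distance less than $r$ from $e(x)$. The straight-line homotopy between them stays in $\Omega$, so $m_{V\setminus S}$ is homotopic to $g|_{\Phi_S(v)}$. This proves (∗).

Call a side $R$ of an edge $a$ *active at $v$* if $m_{A(R)}$ has non-cyclic group on $\Phi_{S_a}(v)$. Suppose that $R$ and $R'$ are active at vertices $v$ and $v'$ of the same simplex $\sigma$, possibly with $v=v'$. If they were disjoint, then (T1) and (3), with $x^0\in\sigma$, would give two commuting non-cyclic subgroups of $\Gamma$. This contradicts Fact 3(a).

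By Fact 2, we can therefore choose $t(\sigma)$ in every side that is active at a vertex of $\sigma$. If there is no such side, choose any node.

To prove (i), let $t=t(\sigma)$ and let $v$ be a vertex of $\sigma$. We apply (∗) to the partition in (T3). The sides appearing there miss $t$, so they are not active at $v$. Their maps thus have cyclic group on $\Phi_{S_a}(v)$, and hence on the subset $\Phi_{B_t^-}(v)$. For a deleted private variable $i$, the map $m_{\{i\}}$ factors through the interval $\{e(x)_i:x\in\Phi_{B_t^-}(v)\}$, so its group is trivial.

To prove (ii), note that a side active at $v$ contains both $t(\sigma)$ and $t(\sigma')$. So neither side of $a$ is active at $v$, and (∗) applies to (T2).

**Step 4: Comparing volumes.** Let $\tilde K$ be the covering in Fact 3(c). For a $\Gamma$-equivariant map $p$ from its vertices to $\overline{\mathbb H}^n$, set $\operatorname{vol}_p(\sigma)=\operatorname{Vol}(p(\tilde\sigma))$. Extend this linearly to oriented $n$-chains of $K$.

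Given two such maps $p,p'$, let $P$ be the antisymmetrization in $\tilde v_0,\dots,\tilde v_{n-1}$ of
$$\sum_{i=0}^{n-1}(-1)^i\operatorname{Vol}\big(p\tilde v_0,\dots,p\tilde v_i,\,p'\tilde v_i,\dots,p'\tilde v_{n-1}\big).$$
By invariance, $P$ is an $(n-1)$-cochain on $K$. Antisymmetrization commutes with the coboundary, so the usual prism identity and Fact 3(b) give
$$\operatorname{vol}_{p'}(c)-\operatorname{vol}_p(c)=P(\partial c)\quad\text{for every $n$-chain }c.\tag{4}$$

Define the *$S$-label* of a lift $\tilde v$ of $v$ as the pair consisting of $q(v)_S$ and the path component, containing $\tilde v$, of the preimage of $\Phi_S(v)$ in $\tilde K$. The group $\Gamma$ acts on labels. The stabilizer of this label is, up to conjugacy, the group of $g|_{\Phi_S(v)}$. So the label determines whether $v$ is $S$-small. If $S\subseteq B$, then the $B$-label determines the $S$-label, and $S$-small vertices are $B$-small.

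Choose one label in each orbit of small labels, and send it to a point of $\overline{\mathbb H}^n$ fixed by its stabilizer, using Fact 3(a). Extend equivariantly. On the remaining vertices use $p_0$. This gives an equivariant map $p_S$ whose value at an $S$-small vertex depends only on its $S$-label.

Write $\operatorname{vol}_t$ and $\operatorname{vol}_a$ for the volumes defined by $p_{B_t^-}$ and $p_{S_a}$. They have two properties.

- **(iii)** If all vertices of $\sigma$ are $B_t^-$-small, then $\operatorname{vol}_t(\sigma)=0$.
- **(iv)** If $a$ is an edge at $t$ and all vertices in the support of $\partial c$ are $S_a$-small, then $\operatorname{vol}_t(c)=\operatorname{vol}_a(c)$.

Put $B=B_t^-$ and $S=S_a$. On the $n+1$ vertices of any lifted $n$-simplex, $q(\cdot)_B$ takes at most $|B|+1\le n$ values. Two vertices with the same value have the same $B$-label, because the lifted simplex connects them over the set $\Phi_B$. Thus *every lifted $n$-simplex has a repeated $B$-label*. Since $\operatorname{Vol}$ is alternating, (iii) follows.

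For (iv), take $p=p_S$ and $p'=p_B$ in (4). Define a function $\Lambda$ of $n$-tuples of $B$-labels as follows. If all the labels come from $S$-small vertices, they determine the values of both $p_S$ and $p_B$, and $\Lambda$ is given by the formula for $P$. Otherwise, $\Lambda=0$.

The function $\Lambda$ is alternating and $\Gamma$-invariant. It therefore defines a cochain on $K$, which agrees with $P$ on the support of $\partial c$. For any $n$-simplex $\sigma$, the number $\Lambda(\partial\sigma)$ is an alternating function of the $n+1$ labels of $\tilde\sigma$. Two of these labels coincide, so $\Lambda(\partial\sigma)=0$. Hence $P(\partial c)=\Lambda(\partial c)=0$, which proves (iv).

**Step 5: Summing along the tree.** Root $T$. Let $c_t$ be the sum of the positively oriented $n$-simplices with $t(\sigma)=t$. Let $c_{\le t}$ be the sum of $c_s$ over $t$ and all its descendants. We show, by induction from the leaves, that $\operatorname{vol}_t(c_{\le t})=0$.

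Let $s$ be a child of $t$, and let $a=\{s,t\}$. Since $K$ is closed, each simplex in the support of $\partial c_{\le s}$ is a common face of an $n$-simplex in $c_{\le s}$ and one outside it. By (ii), its vertices are $S_a$-small. Applying (iv) at both ends of $a$, and then the induction hypothesis, gives
$$\operatorname{vol}_t(c_{\le s})=\operatorname{vol}_a(c_{\le s})=\operatorname{vol}_s(c_{\le s})=0.$$
Also, $\operatorname{vol}_t(c_t)=0$ by (i) and (iii). Adding these equalities completes the induction.

At the root, $c_{\le t}$ is the fundamental cycle of $K$. By (4) and Fact 3(c),
$$0=\operatorname{vol}_t(c_{\le t})=\operatorname{vol}_{p_0}(c_{\le t})=\deg(g)\operatorname{vol}(N).$$
Thus $\deg g=0$, a contradiction. ∎

### B.3 Proof of Theorem 1

We need two more lemmas. The first moves the obstruction from the maximum to an arbitrary level.

**Lemma 2.** *Let $K$ and $N$ be closed $n$-manifolds, $n\ge2$, with $N$ hyperbolic. Let $F$ be continuous with FGM $G$, and let $e:K\to\mathbb R^V$ be continuous with $F\circ e\ge\ell$. Suppose that $\Omega\supseteq\{F\ge\ell\}$ is open and that $H:\Omega\to N$ is continuous with $\deg(H\circ e)\neq0$. Then $\operatorname{tw}(G)\ge n-4$.*

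*Proof.* Take an optimal tree decomposition with root $o$. By duplicating bags, assume that each node has at most two children. Facts 1 and 2 give $F=\sum_tF_t(z_{B_t})$. Add a variable $u_t$ for each node, and set
$$F'(z,u)=\min(u_o,\ell)-\sum_t\Big|u_t-F_t(z_{B_t})-\sum_{s\text{ child of }t}u_s\Big|.$$
The expressions inside the absolute values sum to $u_o-F(z)$. Hence $F'(z,u)\le\min(F(z),\ell)$.

Extend $e$ to $e'$ by letting $u_t$ be the sum of the terms $F_s$ over the subtree rooted at $t$. Then $F'\circ e'=\ell$. Adding to each bag $B_t$ the new variables of $t$ and its children gives a tree decomposition of an FGM of $F'$, with bags of size at most $\operatorname{tw}(G)+4$. Now apply Lemma 1 with $M=\ell$, $\gamma=0$, the open set $\{(z,u):z\in\Omega\}$, and the map $(z,u)\mapsto H(z)$. ∎

The second lemma is an application of the Pontryagin–Thom construction.

**Lemma 3.** *For every closed $n$-manifold $N$, there are a closed hypersurface $K\subset\mathbb R^{n+1}$ and a map $K\to N$ of nonzero degree.*

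*Proof.* Let $\Sigma N$ be the suspension of $N$. By Fact 4, some map $u:S^{n+1}\to\Sigma N$ has nonzero degree in $H_{n+1}(\Sigma N)\cong\mathbb Z$. Away from its two poles, $\Sigma N$ is the manifold $N\times(-1,1)$. After a homotopy, $u$ is smooth near the preimage $K'$ of $N\times\{0\}$ and transverse to $N\times\{0\}$. Then $K'$ is a compact oriented hypersurface, possibly disconnected.

A regular value $y$ of $u|_{K'}:K'\to N$ gives a regular value $(y,0)$ of $u$, with the same preimages and the same signs. So $u|_{K'}$ has nonzero degree, as does its restriction to some component $K$. Removing a point of $S^{n+1}\setminus K$ places $K$ in $\mathbb R^{n+1}$. ∎

*Proof of Theorem 1.* Let $n=d-1$. Choose a closed hyperbolic $n$-manifold $N$, take $K$ from Lemma 3, and scale it into the interior of $\mathcal X$. Let $U$ be an open tubular neighborhood of $K$ inside that interior. The map $K\to N$ extends to $h:U\to N$ through the tubular projection.

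Let $f:\mathcal X\to[0,1]$ be smooth, equal to $1$ on $K$, and zero outside $U$. Choose $\rho>0$ so that the closed $\rho$-neighborhood of $K$ lies in $U$.

Consider an $(\varepsilon,\rho)$-model with $\varepsilon<1/2$, and put $\Omega=\{F>\varepsilon\}$. Soundness gives $\psi(\Omega)\subseteq\{f>0\}\subseteq U$, so $H=h\circ\psi$ is defined on $\Omega$. Fit gives $F\circ e\ge1-\varepsilon>\varepsilon$ on $K$. For $x\in K$, reconstruction keeps the segment from $x$ to $\psi(e(x))$ inside $U$. Hence $H\circ e|_K$ is homotopic to $h|_K$ and has nonzero degree. Lemma 2 with $\ell=1-\varepsilon$ proves part 3.

Now let $\varepsilon<1/6$. Soundness gives $F\le1+\varepsilon$. Take $M=1+\varepsilon$ and $\gamma=2\varepsilon$, so that $M-3\gamma=1-5\varepsilon>\varepsilon$. By Lemma 1, every tree decomposition of $G$ has a node with $|B_t^-|\ge d-1$. This proves part 1. For a chain of $k$-cliques, use the cliques as bags. Each has a private variable, so $k-1\ge d-1$, which proves part 2. ∎

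### B.4 Proof of Theorem 2

We use the following *penalty principle*. Let $J$ and $\Pi\ge0$ be continuous on a compact set, and suppose that $J\le\eta$ wherever $\Pi=0$. Then, for any $\eta'>\eta$, we have $J-\lambda\Pi\le\eta'$ for all large $\lambda$. This holds because $\Pi$ is bounded away from zero on the compact set $\{J\ge\eta'\}$.

**Step 1: A planar system of equations.** For $1\le p\le d$ and $1\le q\le2d+1$, create a cell of five variables:

- $m$ at the lattice point $(2p,2q)$;
- $a$ and $a'$ at $(2p,2q-1)$ and $(2p,2q+1)$;
- $b$ and $b'$ at $(2p-1,2q)$ and $(2p+1,2q)$.

Neighboring cells share the variable between them. With $\phi_{pq}$ from Fact 6, impose
$$m=a+b,\qquad a'=m-b,\qquad b'=m-a+\phi_{pq}(a).$$
This is an arithmetic form of the exclusive-or crossover (see McColl, 1981). It implies $a'=a$ and $b'=b+\phi_{pq}(a)$.

Call the variable at $(2p,1)$ the input $x_p$, and the variable at $(2d+1,2q)$ the output $y_q$. Impose also $b=0$ when $p=1$, and $\operatorname{dist}(x_p,[-1,1])=0$. Each $x\in\mathcal X$ then extends to a unique solution $w(x)$. This solution is continuous in $x$ and has $y_q=\sum_p\phi_{pq}(x_p)$.

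Let $\Pi$ be the sum of the squared residuals. Each residual is a sum of univariate functions, so $\Pi$ expands into terms with at most two variables. Let $W$ be the graph of the pairs that occur. In each cell, these are the four pairs containing $m$ and the diagonals $ab$, $a'b$ and $ab'$. Thus $W$ lies in a square array of side $4d+3$, and it uses only lattice edges and at most one diagonal of each unit square.

**Step 2: $W$ is a minor of the grid.** Represent the point $(i,j)$ by $(3i,3j)$ and its four lattice neighbors. These sets are connected and disjoint, and the sets of neighboring points are adjacent. Each unit square leaves an unused $2\times2$ block adjacent to the sets of all four of its corners. If the square has a diagonal, add this block to the set of one endpoint. All these sets fit in a grid of side $3(4d+3)$.

So $W$ is a minor of $G$. That is, its variables correspond to disjoint connected *branch sets* in $G$, and each edge of $W$ corresponds to an edge of $G$ between the two branch sets. Fix one representative in each branch set.

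**Step 3: The model.** The encoder copies each coordinate of $w(x)$ onto its branch set and puts zero on all other vertices. The decoder reads the representatives of the inputs and clips them to $[-1,1]$. These maps do not depend on $f$ or $\varepsilon$, and $\psi\circ e$ is the identity.

Choose $L\ge1$ bounding all coordinates of all $w(x)$. Write $\bar x$ for the clipped inputs. Where $\Pi=0$, we have $\sum_q\theta_q(y_q)=f(\bar x)$. So the penalty principle gives $\lambda$ such that
$$F_1(w):=\sum_q\theta_q(y_q)-\lambda\Pi(w)\le f(\bar x)+\varepsilon/2\quad\text{whenever }\|w\|_\infty\le L.$$

Define $F_2$ on $\mathbb R^V$ by evaluating each univariate term of $F_1$ at a representative, and each bivariate term at the ends of the corresponding edge of $G$. Let $\Pi'(z)$ be the sum of $|z_i-z_j|$ over the edges inside branch sets. Where $\Pi'=0$, the code is constant on each branch set and $F_2$ agrees with $F_1$. A second use of the penalty principle gives $\lambda'$ such that
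$$F_2-\lambda'\Pi'\le f\circ\psi+\varepsilon\quad\text{on }[-L,L]^V.$$

Let $F$ be $F_2-\lambda'\Pi'$, evaluated after clipping each coordinate to $[-L,L]$. This clipping does not change $\psi$, so $F$ is sound on all of $\mathbb R^V$. Each term of $F$ involves one vertex or one edge of $G$, and $F\circ e=f$. ∎

### B.5 Proof of Theorem 3

Take $K$, $U$, $h$ and the objective from the proof of Theorem 1. Dilate them until the closed $\rho$-neighborhood of $K$ lies in $U$, and let $Q\supset U$ be the dilated cube. Let $f_0$ be the dilated objective multiplied by $2\varepsilon+3$.

By Fact 7, the event $\sup_Q|f-f_0|<1$ has positive probability, and almost surely some translate of it occurs. Translate the construction accordingly, and let $L$ be so large that $\mathcal X=[-L,L]^d$ contains $Q$.

On $Q\setminus U$ we have $f<1$. So the set $\{x\in\mathcal X:f(x)>1\}$ lies in the union of the disjoint, relatively open sets $U$ and $\mathcal X\setminus Q$. Extend $h$ continuously to this union by making it constant on $\mathcal X\setminus Q$.

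Given an $(\varepsilon,\rho)$-model on a graph $G$, put $\Omega=\{F>\varepsilon+1\}$. By soundness, $H=h\circ\psi$ is defined on $\Omega$. On $K$ we have $f>2\varepsilon+2$, and hence $F\circ e\ge\varepsilon+2$. As before, reconstruction shows that $H\circ e|_K$ has nonzero degree. Lemma 2 with $n=d-1$ and $\ell=\varepsilon+2$ gives $\operatorname{tw}(G)\ge d-5$. ∎
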